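# The exact price of robustness for tests on correlation matrices of growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust score tests on a normal correlation matrix exchange efficiency for robustness through a tuning parameter. We determine how much power any test must lose. For a specified correlation matrix and for equicorrelation, with unknown means and variances, we find the limit of the maximin power among all tests over Huber's gross-error neighbourhoods, when $p\to\infty$ and $p^3\log p/n\to0$. Against alternatives at distance $\delta\sqrt{p/n}$, with a fraction $\kappa\sqrt{p/(2n\log p)}$ of independent outliers, the limit is $\Phi((\delta^2-2\delta\kappa)_+-z_\alpha)$. One weighted score statistic is optimal for every $\kappa$, including $\kappa=0$, so the statistic needs no tuning. When the outliers may depend on earlier observations, the critical fraction drops to $n^{-1/2}$, and we find the exact limit in that case too. All the results are uniform in the hypothesized correlation matrix, however close it is to being singular.

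## 1 Introduction

Tests on the correlation matrix of a $p$-variate normal distribution are sensitive to outliers. Martín and Almaraz (2026), following the approach of Basu et al. (2022), derived the Rao's $\beta$-score tests for four such hypotheses. These tests have bounded influence for $\beta>0$, and their efficiency is $(1+2\beta)^{p/2+2}/(1+\beta)^{p+4}$. Those authors conclude that robustness becomes more expensive as $p$ grows and that $\beta$ must be a compromise. They leave growing dimension open. Their formula is the price paid by one family of tests. This paper finds the price that every test must pay.

Exact answers to this question are classical when one parameter is tested. Huber (1965) solved the problem of two simple hypotheses. Huber-Carol (1970) and Rieder (1978) gave the local asymptotic solution, and Wang (1981) allowed nuisance parameters. With several degrees of freedom, the standard optimality theory compares tests built on asymptotically linear statistics (Heritier and Ronchetti, 1994; Rieder, 1994).

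In growing dimension and without outliers, the separation rate is $\sqrt{p/n}$ (Cai and Ma, 2013; Leung and Shao, 2019), and Hansen, Ploberger and Tong (2026) give a power envelope for $p$ proportional to $n$. With outliers, the available results concern rates. Diakonikolas and Kane (2021) show that a constant fraction of outliers forces order $p^2$ observations. Canonne et al. (2023) treat the mean vector, up to logarithmic factors. We know of no exact limiting power under contamination for a hypothesis with a growing number of degrees of freedom.

We obtain three results.

1. **Independent outliers.** Theorem 6 gives the limiting maximin power. Robustness is free if and only if the expected number of outliers is $o(\sqrt{np/\log p})$. The Rao's $\beta$-score tests lose their level with order $\sqrt{n/p}$ outliers, whatever $\beta$ is (Section 4.2).
2. **No tuning.** The statistic of Theorem 5 does not involve the contamination fraction. Once calibrated to protect the level, it is optimal against clean and contaminated alternatives simultaneously.
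3. **Outliers that depend on the past.** Theorem 7 gives the limiting maximin power in this model, whose total variation version is studied by Saha and Ramdas (2024). The critical number of outliers is now $\sqrt n$, and Huber's clipping reappears.

Several ideas come from earlier work. Filtering is due to Diakonikolas et al. (2019). Dong, Hopkins and Li (2019) combine it with exponential weights, and Canonne et al. (2023) learn a filter on a separate subsample. We use Gaussian perturbations as in Catoni and Giulini (2017), and directional clipping as in Lugosi and Mendelson (2021). The bounds on power use the mixture method (Ingster and Suslina, 2003), with outliers hidden along a random matrix as in Diakonikolas and Kane (2021). The two new devices are the filter of Lemma 2 and a contaminating law obtained by mixing normal densities with complex covariance matrices. They meet at the constant $\sqrt{2\log p}$.

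Section 2 contains the notation and two lemmas, and Section 3 the tests and the main theorems. Section 4 describes the least favourable contamination and compares with the $\beta$-score tests. Section 5 discusses the limitations. All the proofs are in the Appendix.

## 2 Preliminary results

### 2.1 Notational aspects

The model distribution is $N=\mathcal N_p(\mu,\Sigma)$, with $\Sigma=\Lambda^{1/2}R\Lambda^{1/2}$. The mean $\mu$ and the diagonal matrix of variances $\Lambda$ are unknown. The null hypothesis is $\Sigma\in\mathcal H$, where $\mathcal H$ is defined in one of two ways:

- by $R=R_0$, for a given positive definite correlation matrix $R_0$, which includes uncorrelatedness and fixed equicorrelation;
- by equicorrelation with an unknown common coefficient.

We assume throughout that
$$p\to\infty,\qquad p^3\log p/n\to0,\tag{1}$$
and we write $L=\log p$ and $\eta=\sqrt{p/n}$. The parameters, $R_0$ and the contaminating laws may vary arbitrarily with $n$. The positive constants $c,C$ depend on none of them, and inequalities are meant for large $n$.

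Let $\mathbb S$ be the space of symmetric matrices of order $p$, of dimension $d=p(p+1)/2$. It has the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(AB)$ and the corresponding norm $|A|$. The operator norm and the Euclidean norm of vectors are written $\|\cdot\|$, and $G$ is a standard Gaussian element of $\mathbb S$. Put
$$P=\mathcal N_p(0,I),\qquad Y(z)=zz^\top-I .$$
Under $P$ the score $Y$ has mean zero and identity covariance in $\mathbb S$. We write $Ff=\int f\,dF$, and $\|\cdot\|_k$ for the norm of $L^k(P)$. The variable $\zeta$ is standard normal, with distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

The distance to the null hypothesis is
$$\rho=\rho(\Sigma)=\inf_{\Sigma_0\in\mathcal H}\big|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\big| .$$

Under *independent* $\epsilon$-contamination, $X_1,\dots,X_n$ are i.i.d. with law $(1-\epsilon)N+\epsilon Q$, for an arbitrary $Q$. Under *predictable* $\epsilon$-contamination, the law of $X_i$ given $X_1,\dots,X_{i-1}$ is $(1-\epsilon)N+\epsilon Q_i$, where $Q_i$ may depend on those observations.

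Fix $\alpha\in(0,1)$ and $\delta>0$. The maximin power is
$$\operatorname{Pow}_n(\epsilon_0,\epsilon_1)=\sup_\varphi\ \inf E\varphi .$$
The supremum is over all randomized tests of level $\alpha$ under every independent $\epsilon_0$-contamination of the null hypothesis. The infimum is over all independent $\epsilon_1$-contaminations of normal laws with $\rho\ge\delta\eta$. We write $\operatorname{Pow}^{\rm pre}_n(\epsilon)$ for the same quantity with predictable $\epsilon$-contamination on both sides.

### 2.2 Basic results

For $\Sigma_0\in\mathcal H$, with variances $\Lambda_0$, let $\mathbb T$ be the span of the matrices $\Sigma_0^{-1/2}(D\Sigma_0+\Sigma_0D)\Sigma_0^{-1/2}$, with $D$ diagonal. For unknown equicorrelation we add $ee^\top$, where $e$ is the unit vector proportional to $\Sigma_0^{-1/2}\Lambda_0^{1/2}\mathbf 1_p$. Let $\Pi$ be the orthogonal projection onto $\mathbb T^\perp$. Its rank $r$ is the number of degrees of freedom, and $r\ge d-p-1$.

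**Lemma 1.** *If $\Sigma_0\in\mathcal H$ and $\Gamma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I$ satisfies $|\Gamma|\le c$, then $\big||\Pi\Gamma|-\rho(\Sigma)\big|\le C|\Gamma|^2$.*

Thus $n\rho^2$ is, to first order, the noncentrality parameter of the classical Rao's score test.

The next construction learns where a sample has more mass than $P$ allows. Let $(H_B)$ be a jointly measurable family of subsets of $\mathbb R^p$ with $P(H_B)\le a$. Let $\pi$ be a probability on the indices $B$, and let $K\ge1$ and $h>0$. Given $Z_1,\dots,Z_m$, put $\gamma=\min\{1,\sqrt{K/(ma)}\}$ and define recursively
$$\pi_i(dB)\propto\exp\Big\{\gamma\sum_{j<i}\big[(w_j1_{H_B})(Z_j)-P(w_j1_{H_B})\big]\Big\}\pi(dB),$$
$$w_i(z)=1\{\pi_i(B:z\in H_B)\le h\}.$$
We call $\bar w=m^{-1}\sum_{i\le m}w_i$ the *filter* with parameters $(H,\pi,a,K,h)$.

**Lemma 2.** *The filter always satisfies $P(1-\bar w)\le a/h$. Suppose that the $Z_i$ are i.i.d. with law $(1-\epsilon)\ell P+\epsilon Q$, where $\ell$ is a density, and put $\varsigma=\sup_BP(|(1-\epsilon)\ell-1|1_{H_B})$. With probability at least $1-e^{-K}$, every probability $\pi'$ with $\operatorname{KL}(\pi'\|\pi)\le K$ satisfies*
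$$\epsilon\int Q(\bar w1_{H_B})\,\pi'(dB)\le C\Big(\epsilon h+\varsigma+\sqrt{aK/m}+K/m\Big).$$

## 3 Main results

### 3.1 Restricted estimators and weights

Put
$$\omega=\min\{\log L,\ (p\eta\sqrt L)^{-1/5}\},\qquad m=\lceil n/\omega^2\rceil .$$
By (1), $\omega\to\infty$, so $m=o(n)$. Let $F_m$ be the empirical law of $X_1,\dots,X_m$. Let $\mathcal A$ be the class of sets $\{f>f'\}$, with $f,f'$ normal densities, and let $\mathcal A_0$ be the subclass in which both densities satisfy the null hypothesis.

Choose a null law $\widetilde N=\mathcal N_p(\widetilde\mu,\widetilde\Sigma)$ that minimizes $\sup_{\mathcal A_0}|F_m-\widetilde N|$ to within $1/n$ (Yatracos, 1985). We say that the sample *passes the screening* if $\sup_{\mathcal A}|F_m-\widetilde N|\le p^{-1/4}$.

For $i>m$, set $Z_i=\widetilde\Sigma^{-1/2}(X_i-\widetilde\mu)$, and take $\Pi$ at $\widetilde\Sigma$. In these coordinates the model law is $P'=\mathcal N_p(\nu,I+\Gamma)$, and we still call the contaminating law $Q$. Put $\tau=\|\nu\|+|\Gamma|$.

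**Proposition 3.** *Let $\epsilon=o(\eta)$, under either kind of contamination. If $\rho=O(\eta)$, the sample passes the screening with probability tending to one. For any $\rho$, with probability tending to one, either it fails the screening or*
$$\tau\le C\min\{p^{-1/4},\ \rho+\omega^2\eta\}.\tag{2}$$

We run the following filters on $Z_{m+1},\dots,Z_{2m}$.

**(a) Directions with small eigenvalues.** Let $x_0=(1+1/\omega)^{3/2}\sqrt{2L}+4$ and $x_j=2^jx_0$. If $|B|\le1+1/\omega$ and $\|B\|\le2/L$, put $H_B=\{|\langle B,Y\rangle|>x_0\}$. For all other $B\in\mathbb S$, put $H_B=\emptyset$. Let $\pi$ be the law of $G/(\omega p)$, and take $a=2p^{-1-1/\omega}$ and $h=1/p$. There is one filter for each $j\ge0$ with $x_j\le2p$, with $K=K_j=4^{-j}\omega^2p^2$.

**(b) Directions of low rank.** Let $\pi$ be uniform on a minimal $1/p$-net of $\{B:|B|\le1,\ \operatorname{rank}B\le2L^2\}$. Take $H_B=\{|\langle B,Y\rangle|>L^{1/4}-2\}$, $a=2\exp(-L^{1/4}/2)$, $h=\sqrt a$ and $K=pL^4$.

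The weight $w(z)$ is the product of all these filters and of $1\{\|z\|^2\le2p\}$.

**Proposition 4.** *The weight satisfies $P(1-w)\le1/L$. Suppose that the contamination is independent, that $\epsilon\sqrt{2L}/\eta\to\kappa<\infty$, and that (2) holds. Then, with conditional probability tending to one,*
$$\epsilon\,|Q(wY)|\le\kappa\eta+o(\eta+\rho).$$

### 3.2 Testing under independent contamination

Let $\phi=\Pi\{wY-P(wY)\}$ and $n'=n-2m$. If the screening is passed, define
$$T_n=\frac1{n'p}\sum_{\substack{i,j>2m\\ i\ne j}}\langle\phi(Z_i),\phi(Z_j)\rangle ,$$
and otherwise set $T_n=+\infty$. This is a weighted Rao's score statistic with its diagonal terms removed. It involves none of $\epsilon$, $\delta$ and $\alpha$.

**Theorem 5.** *Let the contamination be independent, with $\epsilon\sqrt{2L}/\eta\to\kappa\in[0,\infty)$. If $\rho/\eta\to u\in[0,\infty)$, there are variables $U_n$, converging in law to $\mathcal N(0,1)$, such that*
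$$U_n+(u-\kappa)_+^2-o_P(1)\ \le\ T_n\ \le\ U_n+(u+\kappa)^2+o_P(1).$$
*If $\rho/\eta\to\infty$, then $T_n\to\infty$ in probability.*

**Theorem 6.** *Assume (1), and let $\epsilon_k\sqrt{2n\log p/p}\to\kappa_k\in[0,\infty)$ for $k=0,1$. Then*
$$\operatorname{Pow}_n(\epsilon_0,\epsilon_1)\longrightarrow
\begin{cases}\Phi\big((\delta-\kappa_1)^2-\kappa_0^2-z_\alpha\big),&\delta\ge\kappa_0+\kappa_1,\\ \alpha,&\delta<\kappa_0+\kappa_1.\end{cases}$$
*The test that rejects when $T_n>z_\alpha+\kappa_0^2$ has asymptotic level $\alpha$, uniformly over the contaminated null hypothesis. It attains the limit for all $\delta$ and $\kappa_1$ in the first case.*

For $\kappa_0=\kappa_1=\kappa$ the limit is $\Phi((\delta^2-2\delta\kappa)_+-z_\alpha)$. For $\kappa_1=0$ the theorem gives the best power at the normal model among tests whose level is robust. The same test solves both problems.

### 3.3 Testing under predictable contamination

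For $\lambda>0$ and $t\in(0,1]$, let $\vartheta_t=\delta^2\sqrt{2t}$. Let $k_t$ be the positive solution of
$$\vartheta_t\,E(\zeta-k_t)_+=\lambda ,$$
with $k_t=0$ if there is none. Put
$$\sigma^2(\delta,\lambda)=\int_0^1\vartheta_t^2\,E\min(\zeta^2,k_t^2)\,dt .$$

**Theorem 7.** *Assume (1), and let $\sqrt n\,\epsilon\to\lambda\in(0,\infty)$. Then*
$$\operatorname{Pow}^{\rm pre}_n(\epsilon)\longrightarrow\Phi\big(\sigma(\delta,\lambda)-z_\alpha\big).$$

The limit exceeds $\alpha$ exactly when $\delta^2>\sqrt\pi\,\lambda$. Also $\sigma<\delta^2$, and $\sigma\to\delta^2$ as $\lambda\to0$. The tests that approach the limit project each score on a direction estimated from the earlier observations, and clip the projection at $k_t$.

## 4 Asymptotic properties and robustness

### 4.1 The least favourable contamination

Fix $\Sigma_0\in\mathcal H$ and $\mu=0$, and let now $Z_i=\Sigma_0^{-1/2}X_i$. Let $\pi_0$ be the uniform law on the unit sphere of $\mathbb S$. Let $\pi_*$ be $\pi_0$ conditioned on
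$$\|A\|\le4/\sqrt p,\qquad|\operatorname{tr}A|\le1,\qquad|\operatorname{tr}A^3|\le1/p.\tag{3}$$
Put $S_i=\sum_{j\le i}Y(Z_j)$ and $W=(|S_n|^2/n-d)/p$. Densities and $o_P$ terms in the next statement refer to $P^{\otimes n}$.

**Proposition 8.** *The variable $W$ converges in law to $\mathcal N(0,1)$, and the following statements hold.*

*(i) If $v_n\to v$, the density of $\int\mathcal N_p(0,I+v_n\eta A)^{\otimes n}\pi_*(dA)$ is $\exp(v^2W-v^4/2)+o_P(1)$.*

*(ii) Let $\epsilon\sqrt{2L}/\eta\to\kappa<\infty$ and $0<\kappa'<\kappa$. There are laws $Q_A$ such that, for every real $u$, the density of*
$$\int\{(1-\epsilon)\mathcal N_p(0,I+u\eta A)+\epsilon Q_A\}^{\otimes n}\pi_*(dA)$$
*has the same expansion with $v=u+\kappa'$.*

The outliers lie almost $\sqrt{2\log p}$ standard deviations out along an unknown direction of the score. Their only asymptotically visible effect is that of a change in the covariance matrix. Proposition 4 shows that outliers lying farther out can be removed.

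### 4.2 Comparison with the Rao's $\beta$-score tests

Fix $p$, and place a fraction $\lambda/\sqrt n$ of the observations at a point $x$. Martín and Almaraz (2026, Section 4.3) show that the null limit of the $\beta$-score statistic is then noncentral $\chi^2_r$, with noncentrality $\lambda^2\mathrm{IF}^{(2)}(x)$.

The function $\mathrm{IF}^{(2)}$ is the squared length of a standardized score of dimension $r$. Its null mean is therefore $r$, and its supremum is at least $r$ for every $\beta$. The standard deviation of $\chi^2_r$ is $\sqrt{2r}\sim p$. Hence, letting $p\to\infty$ afterwards, the worst-case level tends to one as soon as $\lambda\sqrt p\to\infty$.

Condition (1) puts no upper bound on $n$, so Theorem 6 covers this iterated limit. It shows that nothing needs to be lost until $\lambda$ is of order $\sqrt{p/\log p}$. The tolerated contamination is thus larger by a factor of order at least $p/\sqrt{\log p}$.

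## 5 Discussion

Under (1), and with independent outliers, the contamination that can be absorbed at no cost increases with the dimension. The rising price of the $\beta$-score tests is therefore a property of that family. Their weights depend only on the Mahalanobis distance, whereas $w$ discards a point when the sample shows an excess of mass in a direction in which that point is extreme.

The results have three limitations. First, the tests are built to identify the optimum. We claim no efficient algorithm and no accuracy in small samples, and several error terms vanish slowly. Second, (1) restricts the dimension. The lower bound of Canonne et al. (2023) for means suggests that Theorem 6 changes once $p^3$ exceeds $n$ by a power of $\log p$, but we have not proved this. Third, we do not obtain the exact power against an adversary who sees the whole sample before acting.

## Appendix A Proofs

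### A.1 Auxiliary results

**(F1) Quadratic forms.** Diagonalizing $A$ gives $\log Pe^{\langle A,Y\rangle}\le|A|^2/\{2(1-\|A\|)\}$ for $\|A\|<1$. Hence
$$P\big(|\langle A,Y\rangle|>|A|\sqrt{2t}+\|A\|t\big)\le2e^{-t},\qquad\|\langle A,Y\rangle\|_k\le Ck|A| .$$
If $|A|=1$, the Berry–Esseen theorem puts the law of $\langle A,Y\rangle$ within $C\|A\|$ of $\mathcal N(0,1)$, in the Kolmogorov and Wasserstein distances.

**(F2) Likelihood ratios.** Let $\ell_{\nu,\Gamma}=d\mathcal N_p(\nu,I+\Gamma)/dP$, $\ell_\Gamma=\ell_{0,\Gamma}$ and $\tau=\|\nu\|+|\Gamma|$. The formula for $\ell_{t\nu,t\Gamma}$ extends analytically to complex $t$ with $|t|\|\Gamma\|\le1/2$. Its logarithm is $\langle B,Y\rangle+b^\top z+O(|t|^2\tau^2)$, where $B=I-(I+t\Gamma)^{-1}$ and $b=t(I+t\Gamma)^{-1}\nu$. Applying (F1) and Cauchy–Schwarz to the real part gives
$$\|\ell_{t\nu,t\Gamma}^{\pm1}\|_k\le\exp(Ck|t|^2\tau^2)\qquad\text{if }k|t|\|\Gamma\|\le c.\tag{4}$$
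Cauchy's estimates on a disc of radius $c/(k\tau)$ then give, for $k\tau$ small,
$$\|\ell_{\nu,\Gamma}-1\|_k\le Ck\tau,\qquad\|\ell_{\nu,\Gamma}-1-\nu^\top z-\langle\Gamma,Y\rangle\|_2\le C\tau^2.\tag{5}$$

**(F3) Total variation.** The total variation distance between $\mathcal N_p(\nu,I+\Gamma)$ and $P$ is at most $C\tau$. If it is at most $1/600$, then it is at least $c\tau$ (Arbas, Ashtiani and Liaw, 2023).

**(F4) Degenerate U-statistics.** Let $\xi_1,\dots,\xi_n$ be i.i.d. and centred in $\mathbb S$, with covariance operator $V$. Suppose that $\operatorname{tr}V^2\sim p^2/2$, $\|V\|=o(p)$ and $E\langle\xi_1,\xi_2\rangle^4=o(np^4)$. Then $(np)^{-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ converges in law to $\mathcal N(0,1)$. This is Theorem 1 of Hall (1984), whose condition reads $\operatorname{tr}V^4+n^{-1}E\langle\xi_1,\xi_2\rangle^4=o((\operatorname{tr}V^2)^2)$.

**(F5) A bound on power.** Suppose that two probability densities are $\exp(\xi_{k,n}-\frac12\operatorname{Var}\xi_k)+o_P(1)$, $k=0,1$, where $(\xi_{0,n},\xi_{1,n})$ converges in law to a centred Gaussian pair $(\xi_0,\xi_1)$. Then tests of level $\alpha$ under the first have limiting power at most $\Phi(\operatorname{sd}(\xi_1-\xi_0)-z_\alpha)$ under the second. This follows from Le Cam's lemmas and the Neyman–Pearson lemma (van der Vaart, 1998, Chapters 6 and 15).

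We also use the Donsker–Varadhan inequality, $\pi'f\le\operatorname{KL}(\pi'\|\pi)+\log\pi e^f$.

### A.2 Proof of Lemma 1

As $\Sigma_1$ ranges over $\mathcal H$, the matrix $\Gamma_1=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ ranges over
$$\Gamma_1=(I+M)(I+t\,ee^\top)(I+M)^\top-I,\qquad M=\Sigma_0^{-1/2}D\Sigma_0^{1/2}.$$
Here $D$ is diagonal with entries $D_j>-1$. Also $t>-1$ for unknown equicorrelation, and $t=0$ for a specified $R_0$. We first show that
$$\|M\|_F+|t|\le C|\Gamma_1|\qquad\text{if }|\Gamma_1|\le c,\tag{6}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Put $g(x)=x-\log(1+x)$ and $\bar D=\operatorname{tr}D/p$. Under equicorrelation $\mathbf 1_p$ is an eigenvector of the correlation matrix, which gives $e^\top Me=\bar D$. In both cases, therefore,
$$\operatorname{tr}\Gamma_1-\log\det(I+\Gamma_1)=\|M\|_F^2+t\|Me\|^2+2\sum_jg(D_j)+g(t)+2t\bar D.\tag{7}$$
The left side is at most $C|\Gamma_1|^2$, so (6) follows when $t=0$. Otherwise, use $\|M\|_F^2+t\|Me\|^2\ge(1+t)\bar D^2$ and the convexity of $g$. They show that the right side of (7) is at least
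$$2(p-1)g(\bar D)+g\big((1+t)(1+\bar D)^2-1\big).$$
Thus $|\bar D|+|t|\le C|\Gamma_1|$, and returning to (7) gives (6).

The linear part of $\Gamma_1$ is $M+M^\top+t\,ee^\top\in\mathbb T$, and the remainder has norm $O((\|M\|_F+|t|)^2)$. Letting $(M,t)$ tend to zero along a ray in (6) gives $\|M\|_F+|t|\le C|M+M^\top+t\,ee^\top|$. Hence every small $\Gamma_1$ is within $C|\Gamma_1|^2$ of $\mathbb T$, and every small $B\in\mathbb T$ is within $C|B|^2$ of some $\Gamma_1$.

Finally, $\rho$ is the infimum of $|(I+\Gamma_1)^{-1/2}(\Gamma-\Gamma_1)(I+\Gamma_1)^{-1/2}|$. Only values not exceeding $|\Gamma|$ matter, and they force $|\Gamma_1|\le3|\Gamma|$. For such $\Gamma_1$ the value is $|\Gamma-\Gamma_1|+O(|\Gamma|^2)$. The infimum is therefore the distance from $\Gamma$ to $\mathbb T$, up to $O(|\Gamma|^2)$. ∎

### A.3 Proof of Lemma 2

The function $g_i(z)=\pi_i(B:z\in H_B)$ has $Pg_i\le a$, so $P(1-w_i)\le a/h$.

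Put $f_i=w_i1_{H_B}$ and $\Delta_i=f_i(Z_i)-Pf_i$. Given the past, $f_i(Z_i)$ is a Bernoulli variable whose mean is within $\varsigma$ of $Pf_i+\epsilon Qf_i$. Since $\gamma\le1$ and $Pf_i\le a$,
$$E_{i-1}e^{\gamma\Delta_i}\le e^{\gamma^2a}+2\gamma(\varsigma+\epsilon Qf_i),\qquad
E_{i-1}e^{-\gamma\Delta_i}\le\exp\big(\gamma^2a+\gamma\varsigma-\tfrac\gamma2\epsilon Qf_i\big).$$
The definition of $w_i$ gives $\int Qf_i\,d\pi_i=Q(w_ig_i)\le h$. Let $\Theta=m\{\gamma^2a+2\gamma(\varsigma+\epsilon h)\}$. Integrate the first inequality against $\pi_i$, and iterate each inequality. This gives
$$E\int e^{\gamma\sum_i\Delta_i}d\pi\le e^\Theta,\qquad
E\int\exp\Big\{-\gamma\sum_i\Delta_i+\tfrac{\gamma m}2\epsilon Q(\bar w1_{H_B})\Big\}d\pi\le e^\Theta .$$
By Cauchy–Schwarz, $\int\exp\{\frac{\gamma m}4\epsilon Q(\bar w1_{H_B})\}d\pi$ has mean at most $e^\Theta$. It is thus at most $e^{\Theta+K}$ with probability at least $1-e^{-K}$. On that event the Donsker–Varadhan inequality gives
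$$\tfrac{\gamma m}4\,\epsilon\int Q(\bar w1_{H_B})\,d\pi'\le\Theta+2K$$
for all the $\pi'$ in the statement. Substituting the value of $\gamma$ completes the proof. ∎

### A.4 Proof of Proposition 3

The class $\mathcal A$ consists of quadrics, so its VC dimension is $O(p^2)$. A null precision matrix has the form $DR_0^{-1}D$ or $D(I+t\mathbf 1_p\mathbf 1_p^\top)D$, with $D$ diagonal. Membership in a set of $\mathcal A_0$ is therefore one polynomial inequality, of degree at most 5, in at most $4p+3$ parameters. Such a class has VC dimension $O(p)$ (Goldberg and Jerrum, 1995).

Under either contamination, the sample can be coupled with an i.i.d. sample from $N$, each observation being replaced with probability $\epsilon$. The expected uniform deviation over a class of VC dimension $v$ is at most $C\sqrt{v/m}$ (Vershynin, 2018, Chapter 8). By Markov's inequality, with probability tending to one,
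$$\sup_{\mathcal A_0}|F_m-N|\le\omega^2\eta,\qquad\sup_{\mathcal A}|F_m-N|\le\omega^2\eta\sqrt p\le p^{-1/2}.$$
For two normal laws the supremum over $\mathcal A$ is the total variation distance. For two null laws, so is the supremum over $\mathcal A_0$. Hence every null law $N_0$ satisfies
$$\operatorname{TV}(\widetilde N,N)\le3\operatorname{TV}(N_0,N)+2\omega^2\eta+1/n .$$
By (F3), $\operatorname{TV}(\widetilde N,N)\le C(\rho+\omega^2\eta)$, which proves the first claim. Passing the screening implies $\operatorname{TV}(\widetilde N,N)\le2p^{-1/4}$, and (F3) gives (2). ∎

Since $\omega\le\log L$, (2) and Lemma 1 imply
$$\tau L^{-1/4}+\tau^2=o(\eta+\rho),\qquad|\Pi\Gamma|=\rho+O(\tau^2),\qquad\rho\le\tau\to0.\tag{8}$$

### A.5 Proof of Proposition 4

By (F1), $P(H_B)\le a$ in both (a) and (b). There are at most $2L$ filters of type (a), so Lemma 2 gives
$$P(1-w)\le e^{-cp}+4Lp^{-1/\omega}+2e^{-L^{1/4}/4}\le1/L .$$

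In both cases $a\ge p^{-2}$. Hölder's inequality and (5), with $k=L$, then give $\varsigma\le Ca(\epsilon+\tau L)$. Every $K$ is at least $L$, so with probability tending to one Lemma 2 holds for all the filters. We work on that event. Note that $w$ lies below each filter, and that $|Y|\le2p$ wherever $w>0$.

*Filters (a).* Let $|A|\le1$ and $2^{-j}\|A\|\le1/L$. Take for $\pi'$ the law of $B=2^{-j}A+G/(\omega p)$, so that $\operatorname{KL}(\pi'\|\pi)\le K_j$. With probability at least $3/4$, $|B|\le1+1/\omega$ and $\|B\|\le2/L$. If $|\langle A,Y(z)\rangle|>x_j$, the symmetry of $G$ gives $|\langle B,Y(z)\rangle|>x_0$ with probability at least $1/2$. Thus $\pi'(B:z\in H_B)\ge1/4$ for such $z$, and
$$\epsilon Q\big(w1\{|\langle A,Y\rangle|>x_j\}\big)\le e_j:=C\big(\epsilon/p+\varsigma+\sqrt{aK_j/m}+K_j/m\big).$$
We have $\sum_jx_j\le4p$ and $x_j\sqrt{K_j}=x_0\omega p$. Therefore
$$\sum_jx_je_j\le C\Big\{\epsilon+\tau Lp^{-1/\omega}+\eta L^{3/2}\omega^2p^{-1/(2\omega)}+\eta\,\omega^4p\eta\sqrt L\Big\}=o(\eta+\rho),$$
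by (8) and the definition of $\omega$.

*Filter (b).* The logarithm of the size of the net is $O(pL^3)\le K$. Let $|A|\le1$ have rank at most $2L^2$, and take for $\pi'$ the point mass at the nearest element of the net. Then
$$\epsilon Q\big(w1\{|\langle A,Y\rangle|>L^{1/4}\}\big)\le e_*:=C\big(\epsilon\sqrt a+a\tau L+\sqrt aL^2\omega\eta+L^4\omega^2\eta^2\big).$$
Here $a$ and $\eta$ are smaller than every negative power of $L$, so $Lx_0e_*=o(\eta+\rho)$.

*Conclusion.* Split any $A$ with $|A|\le1$ as $A_1+A_2$, where $A_1$ carries the eigenvalues of modulus above $1/L$. Then $\operatorname{rank}A_1\le2L^2$ and $\|A_2\|\le1/L$. The bound $e_j$ applies to $A_2$ for all $j$, and to $A_1$ when $2^j\ge2L$. For $|x|\le2p$ we have both
$$|x|\le x_0+\sum_jx_j1\{|x|>x_j\}$$
and
$$|x|\le L^{1/4}+4Lx_01\{|x|>L^{1/4}\}+\sum_{2^j\ge2L}x_j1\{|x|>x_j\}.$$
Apply the first to $\langle A_2,Y\rangle$ and the second to $\langle A_1,Y\rangle$. Uniformly in $A$,
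$$\epsilon Q(w|\langle A,Y\rangle|)\le\epsilon(x_0+L^{1/4})+o(\eta+\rho)=\kappa\eta+o(\eta+\rho).\qquad∎$$

### A.6 Proof of Theorem 5

If the screening fails, then $T_n=\infty$, and this has vanishing probability when $\rho=O(\eta)$. We may therefore condition on values of the first $2m$ observations for which (2) and the conclusion of Proposition 4 hold. All the estimates below are uniform over such values.

Let $F=(1-\epsilon)P'+\epsilon Q$ and $b=F\phi$. We have $(P'-P)Y=\Gamma+\nu\nu^\top$. Hölder's inequality in each direction, with (5) and $P(1-w)\le1/L$, gives
$$|(P'-P)((1-w)Y)|\le C\tau L^{-1/4},\qquad|P(wY)|\le L^{-1/2}.$$
By (8), $b$ differs from $\Pi\Gamma+\epsilon\Pi Q(wY)$ by $o(\eta+\rho)$ in norm. Hence
$$\big||b|-\rho\big|\le\kappa\eta+o(\eta+\rho).\tag{9}$$

Let $V$ be the covariance operator of $\phi$ under $F$. Uniformly over $|A|\le1$, $\|\langle A,\phi-\Pi Y\rangle\|_4\to0$. With (5), this shows that $(1-\epsilon)P'(\phi\otimes\phi)-b\otimes b-\Pi$ tends to zero in operator norm. The remaining part of $V$ is $\epsilon Q(\phi\otimes\phi)$. It is positive semidefinite, with trace at most $C\epsilon p^2=o(p)$.

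Thus $V-\Pi$ has Hilbert–Schmidt norm $o(p)$, which gives $\operatorname{tr}V^2\sim p^2/2$ and $\|V\|=o(p)$. The variables $\xi_i=\phi(Z_i)-b$ are bounded by $Cp$, so $E\langle\xi_i,\xi_j\rangle^4\le Cp^4\operatorname{tr}V^2=o(np^4)$ for $i\neq j$. Now
$$T_n=\frac{(n'-1)|b|^2}p+\frac{2(n'-1)}{n'p}\sum_i\langle b,\xi_i\rangle+\frac1{n'p}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
The first term is $(1+o(1))|b|^2/\eta^2$. The second has variance at most $4n\|V\||b|^2/p^2=o(|b|^2/\eta^2)$. The third is $U_n$, and (F4) applies to it. The theorem follows from (9). ∎

### A.7 Proof of Proposition 8

Under $\pi_0$ we may write $A=G/|G|$. In probability, $|G|\sim p/\sqrt2$ and $\|G\|\sim2\sqrt p$. Also $E(\operatorname{tr}G)^2=2p$ and $E(\operatorname{tr}G^3)^2=O(p^3)$. So (3) has probability tending to one, and $\pi_*\le(1+o(1))\pi_0$.

The variable $|Y|^2$ has mean $d$ and variance $O(p^3)$. Therefore
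$$W=\frac1{np}\sum_{i\ne j}\langle Y(Z_i),Y(Z_j)\rangle+o_P(1),\tag{10}$$
and the limit law of $W$ follows from (F1) and (F4).

*Step 1: a second moment.* Let $A,A'$ be independent with law $\pi_*$, and put
$$\Xi=1+p^2\big(\langle A,A'\rangle^2+|\operatorname{tr}(AA')^2|\big).$$
We claim that $Ee^{c\Xi}\le C$. Fix $A$, with eigenvalues $a_i$. Since $|G|$ is independent of $G/|G|$, Jensen's inequality reduces the claim to an exponential moment of $\langle A,G\rangle^2+|\operatorname{tr}(AG)^2|$. The variable $\langle A,G\rangle$ is standard normal. The variable $\operatorname{tr}(AG)^2$ is distributed as $\sum_{i,j}a_ia_jG_{ij}^2$. Its mean is $(\operatorname{tr}A)^2+2\le3$, and its coefficients have bounded Euclidean norm. The claim follows.

For complex $|\theta|,|\theta'|\le2L$, a Gaussian integral and analytic continuation give $P\ell_{\theta A}=1$ and
$$P(\ell_{\theta A}\ell_{\theta'A'})=\det(I-\theta\theta'AA')^{-1/2}=\exp\Big\{\theta\theta'\langle A,A'\rangle+\tfrac14(\theta\theta')^2\operatorname{tr}(AA')^2+O\big(|\theta\theta'|^3/p^2\big)\Big\}.$$
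By (3), the last two terms of the exponent are uniformly $o(1)$. It follows that $\|\ell_{\theta A}\|_2\le2e^{|\theta|^2/2}$ and
$$\big|P(\ell_{\theta A}\ell_{\theta'A'})-1-\theta\theta'\langle A,A'\rangle\big|\le CL^2|\theta\theta'|^2e^{(|\theta|^2+|\theta'|^2)/2}\,\Xi/p^2.\tag{11}$$

Consider real functions $f_A=1+\int(\ell_{\theta A}-1)\,\mathfrak m(d\theta)$, where $\mathfrak m$ is a complex measure on $|\theta|\le2L$ with
$$\int\theta\,d\mathfrak m=v_n\eta,\qquad\int|\theta|^2e^{|\theta|^2/2}\,d|\mathfrak m|=o(\eta\sqrt p/L).\tag{12}$$
Let $f,f'$ be two such families with the same bounded real $v_n$. By (11),
$$n\{P(f_Af'_{A'})-1\}=v_n^2\,p\langle A,A'\rangle+o(1)\,\Xi ,$$
with a uniform $o(1)$. Since $|1+y|^n\le e^{n|y|}$, the bound on $\Xi$ gives uniform integrability. Hence
$$E\{P(f_Af'_{A'})\}^n=E\exp\big(v_n^2p\langle A,A'\rangle\big)+o(1)=O(1).$$
Consequently the mixtures $\int f_A^{\otimes n}d\pi_*$ are bounded in $L^2(P^{\otimes n})$, and any two of them differ by $o(1)$ in that norm.

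*Step 2: part (i).* The point mass at $v_n\eta$ satisfies (12), so the mixture density $M_n$ is uniformly integrable. Put $B=v_n\eta A$. Replacing $I+B$ by $(I-B)^{-1}$ changes the law of the sample by $o(1)$ in total variation, by Pinsker's inequality and $n|B^2|^2=O(p/n)$. The new log-likelihood ratio is $\langle B,S_n\rangle-v_n^2p/2+O(p/\sqrt n)$. Thus
$$M_n\le(1+o(1))\,e^{-v_n^2p/2}\,\Psi\big(|v_n|\sqrt{p(d+pW)}\big)+o_P(1),$$
where $\Psi$ is the Laplace transform of one coordinate under $\pi_0$. The ratio $\Psi'(y)/\Psi(y)$ is the Bessel quotient
$$\frac{I_{d/2}(y)}{I_{d/2-1}(y)}=\cfrac{y}{d+\cfrac{y^2}{d+2+\cdots}} .$$
Integrating, for $y=o(d)$,
$$\log\Psi(y)=\frac{y^2}{2d}-\frac{y^4}{4d^3}+O\Big(\frac{y^4}{d^4}+\frac{y^6}{d^5}\Big).$$
This gives $M_n\le\exp(v^2W-v^4/2)+o_P(1)$. In any subsequential limit in law of $(M_n,W)$, both sides have mean one. They are therefore equal, which proves (i).

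*Step 3: a complex mixture.* Choose $s\in(0,1)$ with $s^{3/2}\kappa=\kappa'$. Constants may now depend on $s$. For real $\xi$, put
$$x_*=\sqrt{2sL},\qquad\theta=\frac{x_*}{1+s}+\mathrm i\xi,\qquad\gamma(\xi)=\frac1{\sqrt{2\pi s}}\exp\frac{(\theta-x_*)^2}{2s},$$
and define
$$q_A=\int_{-L}^L\gamma(\xi)\,\ell_{\theta A}\,d\xi .$$
This function is real, by conjugate symmetry. Moving the line of integration to $\operatorname{Re}\theta=x_*$ gives $\int_{\mathbb R}\gamma\,d\xi=1$ and $\int_{\mathbb R}\theta\gamma\,d\xi=x_*$. Truncation at $\pm L$ changes these integrals by $o(1)$. A direct computation gives
$$\Upsilon:=\int_{\mathbb R}|\gamma|\,e^{|\theta|^2/2}d\xi=(1-s)^{-1/2}p^{s/(1+s)}.\tag{13}$$
The exponent in (13) is below $1/2$, and this is where the constant $\sqrt{2\log p}$ comes from.

*Step 4: $q_A$ is almost positive.* Put $x=\langle A,Y(z)\rangle$ and $y=z^\top A^2z-1$. By (F1) and (3), the set
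$$E_A=\{|x|\le L^3,\ |y-1|\le(1-s)/2,\ |z^\top A^3z|\le L^3/p,\ \|z\|^2\le2p\}$$
has $P(E_A^c)\le e^{-cL^3}$. On $E_A$, for $|\theta|\le2L$,
$$\log\ell_{\theta A}=\sum_{j\ge1}\frac{(-1)^{j-1}\theta^j}2\Big(z^\top A^jz-\frac{\operatorname{tr}A^j}j\Big)=\theta x-\frac{\theta^2y}2+O(L^6/p).\tag{14}$$
On this set $sy$ is bounded away from one. The same change of line gives
$$\int_{\mathbb R}\gamma\,e^{\theta x-\theta^2y/2}d\xi=\frac1{\sqrt{1-sy}}\exp\Big\{x_*x-\frac{x_*^2y}2-\frac{s(x-x_*y)^2}{2(1-sy)}\Big\}>0 .$$
The part of this integral over $|\xi|>L$ has modulus at most $e^{-cL^2+x\operatorname{Re}\theta}$, whose $L^2(P)$ norm is at most $e^{-cL^2+CL}$. By (14), the part over $|\xi|\le L$ differs from $q_A$ on $E_A$ by at most $CL^6p^{-1}\int_{-L}^L|\gamma\,\ell_{\theta A}|\,d\xi$. Off $E_A$ we use Hölder's inequality and $\|q_A\|_8\le e^{CL^2}$, which follows from (4). The negative part of $q_A$ therefore satisfies
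$$\|q_A^-\|_2\le CL^6\Upsilon/p.\tag{15}$$

*Step 5: part (ii).* Define $dQ_A/dP=1+s(q_A^+-Pq_A^+)$. This is a probability density, because $Pq_A^+\to1$ and $s<1$. The contaminated density is $g_A=(1-\epsilon)\ell_{u\eta A}+\epsilon\,dQ_A/dP$. Let $f_A$ be the same expression with $q_A$ in place of $q_A^+$, so that $g_A-f_A=\epsilon s(q_A^--Pq_A^-)$.

On $E_A$ we have $g_A\ge1/2$, by (14). Elsewhere $g_A\ge\ell_{u\eta A}/2$, and (4) bounds the moments of $1/\ell_{u\eta A}$. By (15), Hölder's inequality and $n\epsilon^2\le Cp$,
$$nP\frac{(g_A-f_A)^2}{g_A}\le Cp\Big(\frac{L^{12}\Upsilon^2}{p^2}+e^{CL^2-cL^3}\Big)\to0 .$$
Cauchy–Schwarz gives $\|g_A^{\otimes n}-f_A^{\otimes n}\|_1^2\le\{1+P((g_A-f_A)^2/g_A)\}^n-1$, even when $f_A$ takes negative values. This tends to zero uniformly in $A$.

Finally, $f_A$ has the form of Step 1. Its measure $\mathfrak m$ has mass $1-\epsilon$ at $u\eta$ and density $\epsilon s\gamma(\xi)$ on $|\xi|\le L$. Its first moment is $v_n\eta$, with $v_n\to u+s^{3/2}\kappa=u+\kappa'$. The second integral in (12) is at most $CL^2\Upsilon\eta=o(\eta\sqrt p/L)$. Step 1 and part (i) now give (ii). ∎

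### A.8 Proof of Theorem 6

Theorem 5 holds along arbitrary sequences. With $u=0$, it shows that the worst-case level of the stated test has upper limit at most $\alpha$. Any sequence of alternatives has a subsequence with $\rho/\eta\to u\in[\delta,\infty]$. So the worst-case power has lower limit at least $\Phi((\delta-\kappa_1)_+^2-\kappa_0^2-z_\alpha)$.

Using $\alpha'<\alpha$ gives a test of level $\alpha$ for large $n$, and we let $\alpha'\uparrow\alpha$. The constant test has power $\alpha$. This proves the lower bound on $\operatorname{Pow}_n$.

For the upper bound, take $\delta'>\delta$ and $\kappa_k'\in\{0\}\cup(0,\kappa_k)$. Apply Proposition 8 with $(u,\kappa')=(0,\kappa_0')$ under the null hypothesis, and with $(u,\kappa')=(-\delta',\kappa_1')$ under the alternative. When $\kappa_k'=0$, use no contamination and part (i).

Since $\dim\mathbb T\le p+1$, we have $|\Pi A|\to1$ in $\pi_*$-probability. By Lemma 1, the second prior then satisfies $\rho\ge\delta\eta$ with probability tending to one. By (F5),
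$$\limsup\operatorname{Pow}_n\le\Phi\big(|(\delta'-\kappa_1')^2-\kappa_0'^2|-z_\alpha\big).$$
If $\delta\ge\kappa_0+\kappa_1$, let $\delta'\to\delta$ and $\kappa_k'\to\kappa_k$. Otherwise choose them with $\delta'=\kappa_0'+\kappa_1'$. ∎

### A.9 Proof of Theorem 7

Let $\chi_k(x)=\max\{-k,\min(x,k)\}$. We need two more facts.

First, let $|A|=1$, $x=\langle A,Y\rangle$ and $A\circ B=(AB+BA)/2$, so that $|A\circ B|\le\|A\||B|$. For Lipschitz $h$, Gaussian integration by parts gives
$$P[h(x)\langle B,Y\rangle]=\langle A,B\rangle\,Ph'(x)+P[h'(x)\langle A\circ B,Y\rangle].\tag{16}$$

Second, let $\bar S$ be a centred sum of $(t+o(1))n$ independent copies of $Y$, with $t>0$, under a normal law with $\tau\to0$. For nonrandom $B$,
$$|\bar S|^2=(1+o_P(1))\,ntp^2/2,\qquad\langle\bar S,B\rangle=O_P(\sqrt n|B|),\qquad\|\bar S\|=O_P(\sqrt{np}).\tag{17}$$
The first two relations follow from Chebyshev's inequality. The third is the usual bound for a sample covariance matrix (Vershynin, 2018, Section 4.7). They also hold for $\Pi\bar S$, because $|\bar S-\Pi\bar S|=O_P(\sqrt{np})$.

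**Attainment.** We may assume $\sigma>0$. Use the restricted estimator of Section 3.1, reject if the screening fails, and condition on (2). Fix an integer $J$ and put $t_j=j/J$ for $1\le j<J$.

*Step 1: directions.* Let $\widehat S_j$ minimize, over $S\in\mathbb S$,
$$\sup_{|A|\le1}\Big|\langle A,S\rangle-\sum_{m<i\le nt_j}\big\{\chi_{L^2}(\langle A,Y(Z_i)\rangle)-P\chi_{L^2}(\langle A,Y\rangle)\big\}\Big|,$$
and put $\widehat A_j=\Pi\widehat S_j/|\Pi\widehat S_j|$. Let $Z_i^*$ be the coupled clean observations and $S_j^*=\sum_{m<i\le nt_j}Y(Z_i^*)$. Put $f_A=\langle A,Y\rangle-\chi_{L^2}(\langle A,Y\rangle)$. There are $O_P(\sqrt n)$ outliers, so the criterion at $S_j^*$ is at most
$$O_P(L^2\sqrt n)+n\sup_A|(P'-P)f_A|+\sup_A\Big|\sum_i\{f_A(Z_i^*)-P'f_A\}\Big| .$$
The second term is at most $n\tau/p$, by (5) and (F1).

For the third term, $|f_A-f_B|$ is at most $|\langle A-B,Y\rangle|$, and it vanishes outside an event of probability $e^{-cL^2}$. Hence $P'|f_A-f_B|^k\le k!(C|A-B|)^kp^{-2}$ for $k\ge2$. The increments of the sum thus satisfy Bernstein's condition, with variance $Cn|A-B|^2/p^2$ and scale $C|A-B|$. For such a process on the unit ball of a space of dimension $d$, chaining gives the bound $O_P(\sqrt{nd}/p+d)$ (Baraud, 2010, Theorem 2.1).

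Since $|\widehat S_j-S_j^*|$ is at most twice the criterion at $S_j^*$, (1) and (8) give
$$\Pi\widehat S_j=nt_j\Pi\Gamma+\Pi\bar S+o_P(n\eta+n\rho),$$
where $\bar S$ is $S_j^*$ centred. Under the null hypothesis, (17) and (8) give $\|\widehat A_j\|=O_P(p^{-1/2})$ and $\langle\widehat A_j,\Gamma\rangle=O(\tau^2)$. Under the alternative they give
$$\sqrt n\langle\widehat A_j,\Gamma\rangle=(1+o_P(1))\frac{\sqrt{t_j}\,n\rho^2}{\sqrt{p^2/2+t_jn\rho^2}}\ \ge\ \vartheta_{t_j}-o_P(1),\tag{18}$$
because the fraction increases with $\rho$.

*Step 2: drifts.* We also reject if some $\|\widehat A_j\|$ exceeds $p^{-1/3}$. This has vanishing probability under the null hypothesis. Let $\psi$ be odd, nondecreasing, nonconstant and bounded, with three bounded derivatives. Let $|A|=1$ and $\|A\|\le p^{-1/3}$.

The function $\psi(\langle A,Y\rangle)$ is even in $z$, so the term $\nu^\top z$ in (5) contributes nothing. By oddness and (F1), $P\psi''(\langle A,Y\rangle)=O(\|A\|)$. Applying (16) twice gives
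$$(P'-P)\psi(\langle A,Y\rangle)=\langle A,\Gamma\rangle\{E\psi'(\zeta)+o(1)\}+O(\tau p^{-2/3}+\tau^2).\tag{19}$$
Take $A=\widehat A_j$. Under the null hypothesis, $\tau\le C\omega^2\eta$, and (19) is $o(n^{-1/2})$. Under the alternative, the main term has order $\rho\min(1,\sqrt n\rho/p)\ge c\rho/\sqrt p$. It dominates the remainder, because $\tau\le C\min(p^{-1/4},\omega^2\rho)$.

*Step 3: the test.* Take such functions $\psi_j$, allowing also $\psi_j=0$, and put
$$V_n=\frac1{\sqrt n}\sum_j\ \sum_{nt_j<i\le n(j+1)/J}\big\{\psi_j(\langle\widehat A_j,Y(Z_i)\rangle)-P\psi_j(\langle\widehat A_j,Y\rangle)\big\},$$
$$\bar\sigma^2=\frac1J\sum_jE\psi_j^2(\zeta),\qquad\bar k=\frac1J\sum_j\sup|\psi_j|,\qquad\bar\mu=\frac1J\sum_j\vartheta_{t_j}E\psi_j'(\zeta).$$
Reject if $V_n>\lambda\bar k+z_\alpha\bar\sigma$.

A matrix $\widehat A_j$ that has already caused rejection may be replaced in $V_n$ by $I/|I|$ without changing the test. By the martingale central limit theorem, $V_n$ minus its compensator then converges in law to $\mathcal N(0,\bar\sigma^2)$, under both hypotheses. The outliers contribute at most $\lambda\bar k+o(1)$ to the compensator, in absolute value. By (18) and (19), the asymptotic level is at most $\alpha$, and the asymptotic power is at least $\Phi((\bar\mu-2\lambda\bar k)/\bar\sigma-z_\alpha)$.

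Take for $\psi_j$ a mollification of $\vartheta_{t_j}\chi_{k_{t_j}}$. Let the bandwidth tend to zero, and then let $J\to\infty$. We have
$$E\chi_k'(\zeta)=E\min(\zeta^2,k^2)+2kE(\zeta-k)_+ ,$$
so $\bar\mu-2\lambda\bar k$ and $\bar\sigma^2$ both tend to $\sigma^2$. Adjusting the level as in A.8 gives $\liminf\operatorname{Pow}_n^{\rm pre}\ge\Phi(\sigma-z_\alpha)$.

**Optimality.** Use the coordinates of Section 4.1. Take $\delta'>\delta$ and $0<\lambda'<\lambda$, and define $\vartheta_t,k_t$ with these values. Put
$$h_t^0(x)=\vartheta_t(x-k_t)_+,\qquad h_t^1(x)=h_t^0(-x).$$
Then $Eh_t^l(\zeta)\le\lambda'$ for $l=0,1$, and
$$\vartheta_tx+h_t^1(x)-h_t^0(x)=\vartheta_t\chi_{k_t}(x).\tag{20}$$
For $i\ge2$, let $A_i=S_{i-1}/|S_{i-1}|$ and
$$g_i^l=h_{i/n}^l(\langle A_i,Y\rangle)\,1\{\|A_i\|\le p^{-1/3}\},$$
and let $g_1^l=0$. Let $\Gamma=\delta'\eta A$, with $A$ drawn from $\pi_*$, and $P_\Gamma=\ell_\Gamma P$. Given the past, we assign to $Z_i$ the density
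$$1+n^{-1/2}(g_i^0-Pg_i^0)\qquad\text{or}\qquad\ell_\Gamma\{1+n^{-1/2}(g_i^1-P_\Gamma g_i^1)\},$$
under the null hypothesis and the alternative, respectively. By (F1) and (5), $Pg_i^0$ and $P_\Gamma g_i^1$ are at most $\lambda'+o(1)\le\sqrt n\epsilon$. Both laws are therefore predictable $\epsilon$-contaminations. As in A.8, $\rho\ge\delta\eta$ with prior probability tending to one.

*The null density.* Let $\mathbb P$ be the joint law of $\Gamma$ and an uncontaminated sample from $P_\Gamma$. Suppose that $i/n\to t>0$. By (17), under both $P^{\otimes n}$ and $\mathbb P$,
$$\|A_i\|=O_P(p^{-1/2}),\qquad 2|S_{i-1}|/(p\sqrt n)\to\sqrt{2t}.$$
Under $\mathbb P$ we also have $\sqrt n\langle A_i,\Gamma\rangle\to\vartheta_t$. By (10),
$$\delta'^2W=n^{-1/2}\sum_i\vartheta_{i/n}\langle A_i,Y(Z_i)\rangle+o_P(1).$$

Put $\xi_l=n^{-1/2}\sum_i\{g_i^l(Z_i)-Pg_i^l\}$. All these summands have bounded conditional fourth moments. By the martingale central limit theorem, $(\delta'^2W,\xi_0,\xi_1)$ has a centred Gaussian limit under $P^{\otimes n}$. Its covariance is the integral over $t$ of the covariance of $(\vartheta_t\zeta,h_t^0(\zeta),h_t^1(\zeta))$. Expanding the logarithm shows that the null density has the form required in (F5), with linear term $\xi_0$.

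*The alternative density.* With respect to $\mathbb P$, the contaminated joint law has density
$$\Lambda_n=\prod_i\{1+n^{-1/2}(g_i^1(Z_i)-P_\Gamma g_i^1)\},$$
which is bounded in $L^2(\mathbb P)$. Its logarithm is $\xi_1-D_n-\text{const}+o_{\mathbb P}(1)$, where
$$D_n=n^{-1/2}\sum_i(P_\Gamma-P)g_i^1 .$$
We show that $D_n$ tends to a constant. By (5) and (16),
$$(P_\Gamma-P)g_i^1=\langle\Gamma,A_i\rangle\,P[(h^1_{i/n})'(\langle A_i,Y\rangle)]\,1\{\|A_i\|\le p^{-1/3}\}+\langle\Gamma,B_i\rangle+O(\eta^2),$$
where $B_i$ depends only on the observations and $|B_i|\le Cp^{-1/3}$.

We have $\operatorname{KL}(\mathbb P\,\|\,\pi_*\otimes P^{\otimes n})\le Cp$, and $\int e^{d\langle A,B\rangle^2/4}\pi_*(dA)\le C$ for $|B|\le1$. The Donsker–Varadhan inequality therefore gives
$$E_{\mathbb P}\,n\langle\Gamma,B\rangle^2\le C$$
for every function $B$ of the observations with $|B|\le1$. This makes the terms in $B_i$ negligible, and it makes $\sqrt n\langle\Gamma,A_i\rangle$ uniformly integrable. Since $\sqrt n\eta^2\to0$, it follows that $D_n\to\int_0^1\vartheta_tE(h_t^1)'(\zeta)\,dt$ in probability.

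By uniform integrability,
$$E_{\mathbb P}(\Lambda_n\mid Z_1,\dots,Z_n)=\exp(\xi_1-\text{const})+o_{\mathbb P}(1).$$
By Proposition 8(i), the law of the sample under $\mathbb P$ and $P^{\otimes n}$ are mutually contiguous. The contaminated mixture thus has density $\exp(\delta'^2W+\xi_1-\text{const})+o_P(1)$ with respect to $P^{\otimes n}$. It is contiguous to $P^{\otimes n}$, because $\Lambda_n$ is bounded in $L^2(\mathbb P)$. The constant is therefore half the limiting variance.

By (20), the limiting variance of $\delta'^2W+\xi_1-\xi_0$ is $\sigma^2(\delta',\lambda')$. Hence (F5) gives
$$\limsup\operatorname{Pow}_n^{\rm pre}\le\Phi(\sigma(\delta',\lambda')-z_\alpha).$$
The function $\sigma$ is continuous, so letting $\delta'\to\delta$ and $\lambda'\to\lambda$ completes the proof. ∎
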